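# Convex Half-Quadratic Criteria for General Convex Potentials: Tight Majorants and Tree-Valued Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Idier proved that Geman and Reynolds's half-quadratic criterion is jointly convex, after a change of auxiliary variable, when the potential $\phi$ is convex and even and $\phi(\sqrt{\cdot})$ is concave. We remove the last two assumptions by letting the auxiliary variable range over a tree. For every nonaffine convex $\phi:\mathbb R\to\mathbb R$, the minimal quadratic majorants of $\phi$ form a real tree under an explicit metric, and the associated half-quadratic function is jointly convex along its arcs. Convexity is strict when $\phi$ is strictly convex, and the auxiliary update is nonexpansive. Geman and Yang's construction is another special case. For potentials of subquadratic growth, we determine exactly when the tree can be replaced by a convex subset of a vector space. Finally, for continuous and possibly nonconvex potentials, convexity of the original criterion for all offsets is shown to transfer to the augmented criterion.**

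***Index Terms*—Convex duality, edge-preserving restoration, half-quadratic criteria, real trees, sharp quadratic majorization.**

## I. INTRODUCTION

HALF-QUADRATIC (HQ) methods represent a potential $\phi$ as the lower envelope of a family of parabolas, whose index becomes an auxiliary variable. The two classical families, due to Geman and Reynolds [2] and to Geman and Yang [3], give

$$\phi(x)=\inf_b\left(bx^2+\psi(b)\right),\qquad \phi(x)=\inf_a\left(\tfrac12(x-a)^2+\zeta(a)\right).$$

Idier [1] asked whether convexity passes from the original criterion to the augmented one. His main result [1, Th. 2] concerns the first family. If $\phi$ is convex and

$$\phi\text{ is even},\qquad \phi(\sqrt{\cdot})\text{ is concave on }\mathbb R_+, \tag{1}$$

then $bx^2+\psi(b)$ is a convex function of $x$ and $\psi(b)$. This change of variable is introduced under the growth condition

$$\phi(x)/x^2\to0\quad\text{as }|x|\to\infty. \tag{2}$$

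The second family is treated by a separate argument [1, Th. 1].

Later studies of HQ criteria have mostly addressed the convergence of algorithms [4]–[6]. Joint convexity in the variable $1/b$ is also standard in sparse estimation, including for interacting weights [7], [8], but it again involves parabolas with a common center. Without (1), Geman and Reynolds's parabolas have a natural replacement: the *sharp*, or tight, majorants of de Leeuw and Lange [9], whose center and curvature both vary. Related majorants are used in tomography [10] and in low-rank recovery [11]. To our knowledge, no joint convexity theorem is available for this family.

This paper provides one for every nonaffine convex potential on $\mathbb R$. Two obstacles arise. First, neither $\psi(b)$ nor $1/b$ remains a suitable variable for asymmetric potentials. Second, the family may branch, so that no ordinary change of variable makes it convex. Both obstacles disappear when the family is treated as a tree, with lengths measured by the discriminant of the conjugate parabolas.

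The underlying geometry is known in other fields. The discriminant turns quadratic polynomials into a three-dimensional Minkowski space, where real trees occur as initial singularities of flat spacetimes [12], [13]. The branches can also be seen as merging shock curves of Burgers' equation [14], and our proximal construction of them is in the spirit of [15]. The contribution here lies in the HQ interpretation and in the convexity theorems. The proofs use no result from [12]–[15].

Section II introduces tight majorants. Section III states the main theorem and recovers both theorems of [1]. Section IV characterizes the subquadratic potentials for which a real auxiliary variable suffices. Section V treats complete criteria and interacting variables.

## II. FRAMEWORK

### A. General Setting

We consider criteria of the form

$$J(\boldsymbol x)=J_0(\boldsymbol x)+\sum_{c\in\mathcal C}\phi_c(\boldsymbol v_c^{\rm t}\boldsymbol x-w_c),\qquad \boldsymbol x\in\mathbb R^N, \tag{3}$$

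where $\mathcal C$ is finite, $\boldsymbol v_c\ne0$, and $J_0(\boldsymbol x)=\boldsymbol x^{\rm t}\boldsymbol M_0\boldsymbol x-2\boldsymbol m_0^{\rm t}\boldsymbol x+\mu_0$ with $\boldsymbol M_0$ symmetric. The numbers $w_c$ are called *offsets*.

By a *parabola* we mean either a polynomial $bx^2+b'x+b''$ or a *spike*, that is, a function finite at one point and equal to $+\infty$ elsewhere. Spikes are assigned $b=\infty$. They already occur in [1], for instance for $\phi=|\cdot|$.

Fix a real number $b_0$. A *majorant* of $\phi$ is a parabola lying above $\phi$ with $b\ge b_0$. It is *tight* if no other majorant lies below it. For example, a majorant that touches $\phi$ at two points is tight. Let $\mathcal T$ be the set of tight majorants, and let $k(x,\tau)$ be the value of the parabola $\tau$ at $x$. The tight augmented version of (3) is

$$K(\boldsymbol x,\boldsymbol\tau)=J_0(\boldsymbol x)+\sum_{c\in\mathcal C}k(\boldsymbol v_c^{\rm t}\boldsymbol x-w_c,\tau_c),\qquad \tau_c\in\mathcal T_c. \tag{4}$$

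### B. Dual Description

Until Section V, $\phi:\mathbb R\to\mathbb R$ is convex and not affine, and $g=\phi^*$ is its conjugate [16]. The domain of $g$ is then a nondegenerate interval. Every majorant has $b>0$ and can be written $\tau=(\eta,a,h)$, with

$$k(x,\tau)=\frac{(x-a)^2}{2\eta}+h,\qquad \eta=\frac1{2b}.$$

The case $\eta=0$ denotes the spike of height $h$ at $a$. We call $\eta$ the *level* of $\tau$. The conjugate of $k(\cdot,\tau)$ is a polynomial $q_\tau$:

$$q_\tau(u)=\tfrac12\eta u^2+au-h,\qquad k(x,\tau)=\sup_u\,\bigl(xu-q_\tau(u)\bigr). \tag{5}$$

Conjugation reverses order. Hence $\tau$ lies above $\phi$ if and only if $q_\tau\le g$, that is,

$$h\ge\zeta(\eta,a):=\sup_u\left(\tfrac12\eta u^2+au-g(u)\right). \tag{6}$$

Tight majorants are those for which $q_\tau$ is maximal. The levels of all majorants form an interval $E$ containing $0$. We set $\bar\eta=\sup E\le\infty$.

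Call $u$ a *contact slope* of a majorant $\tau$ if $q_\tau(u)=g(u)$. For $x=a+\eta u$ we then have $k(x,\tau)=xu-g(u)\le\phi(x)$. Thus $\tau$ touches $\phi$ at $x$, and $u\in\partial\phi(x)$. Conversely, if $\eta>0$ and $\tau$ touches $\phi$ at $x$, every subgradient of $\phi$ at $x$ equals $(x-a)/\eta$, which is therefore a contact slope.

The next lemma is essentially the sharp majorization of [9].

*Lemma 1:* For each $x$, exactly one tight majorant $\hat\tau_x$ touches $\phi$ at $x$. If $\hat\eta_x$ is its level and $u_0\in\partial\phi(x)$, then

$$q_{\hat\tau_x}(u)=xu-\phi(x)+\tfrac12\hat\eta_x(u-u_0)^2. \tag{7}$$

Every tight majorant of level $\eta<\bar\eta$ is of this form.

*Proof:* A majorant touches at $x$ if and only if $q_\tau(u)\ge xu-\phi(x)$ for all $u$. The right-hand side equals $g$ at $u_0$, so the difference must be $\eta(u-u_0)^2/2$. The admissible values of $\eta$ form a closed interval containing $0$. It is bounded because $g$ is finite at some $u\neq u_0$, and its largest element gives $\hat\tau_x$.

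If $0<\eta<\bar\eta$, comparison with a majorant of higher level shows that $k(\cdot,\tau)-\phi$ is coercive. Its minimum is attained, and is zero when $\tau$ is tight. A tight spike clearly touches $\phi$. □

In particular, $\phi=\min_{\tau\in\mathcal T}k(\cdot,\tau)$ and $g=\sup_{\tau\in\mathcal T}q_\tau$.

### C. Convexity on a Tree

A *real tree* is a metric space in which any two points are joined by an arc isometric to an interval, and every finite subset embeds isometrically in a tree with finitely many edges. The arc joining $\tau_0$ to $\tau_1$ is then unique. Let $\tau_\theta$ be the point at a fraction $\theta$ of its length.

A function $f$ on $\mathbb R\times\mathcal T$ is *convex* if

$$f\bigl((1-\theta)x_0+\theta x_1,\tau_\theta\bigr)\le(1-\theta)f(x_0,\tau_0)+\theta f(x_1,\tau_1),\qquad 0<\theta<1.$$

It is *strictly convex* if the inequality is strict for distinct endpoints with finite values. Products of trees are treated componentwise. When $\mathcal T$ is an interval, these are the usual notions.

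## III. CONVEXITY OF THE TIGHT FORM

### A. Main Result

*Theorem 1:* Let $\phi:\mathbb R\to\mathbb R$ be convex and not affine, and let $b_0\in\mathbb R$. There is a metric $\delta$ on $\mathcal T$ with the following properties.

1) $(\mathcal T,\delta)$ is a real tree. Along each arc, parametrized by its length $t$, the coefficients $(\eta,a,h)$ are absolutely continuous and satisfy
$$\dot a^2+2\dot\eta\dot h=1\quad\text{almost everywhere}. \tag{8}$$

2) The function $k$ is convex on $\mathbb R\times\mathcal T$. It is strictly convex if $\phi$ is strictly convex.

3) For all $x,y\in\mathbb R$ and all $\tau\in\mathcal T$ of level $\eta>0$,
$$k(x,\tau)\ge\phi(x)+\frac{\delta(\tau,\hat\tau_x)^2}{2\eta},\qquad \delta(\hat\tau_x,\hat\tau_y)\le|x-y|. \tag{9}$$

*Proof:* See Appendix I. □

No symmetry, smoothness or growth condition is required, although the statement is of interest only when $\phi$ lies below some quadratic polynomial. Otherwise all majorants are spikes. Both constants in (9) are attained for $\phi=|\cdot|$ and $b_0=0$.

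*Remark 1:* By (6), the function $(x-a)^2/(2\eta)+\zeta(\eta,a)$ is convex in $(x,\eta,a)$. This variant of the usual perspective argument [7] does not give Theorem 1. It includes majorants that are not tight, and the tight ones generally form a nonconvex subset of the $(\eta,a)$ plane.

### B. The Two Classical Constructions

Suppose first that $b_0=1/2$ and that $x^2/2-\phi(x)$ is convex. Then $\hat\eta_x=\bar\eta=1$ for every $x$. By Lemma 1, $\mathcal T$ consists of the parabolas $(x-a)^2/2+\zeta(1,a)$, and (8) gives $t=a$. Theorem 1 thus contains [1, Th. 1], in Geman and Yang's own variable.

Suppose next that $b_0=0$ and that (1) and (2) hold. Geman and Reynolds's parabola at $x\ne0$ also touches $\phi$ at $-x$, so it is tight. Lemma 1 gives

$$\mathcal T=\{bx^2+\psi(b):0<b\le b_\infty\},$$

where $\psi(b)=\sup_x(\phi(x)-bx^2)$ and $b_\infty=\lim_{x\downarrow0}\phi'(x)/2x$. By (8), the convexifying variable is

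$$t=\int_b^{b_\infty}\frac{\sqrt{-\psi'(r)}}{r}\,\mathrm dr .$$

It preserves strict convexity, which the variable $\psi(b)$ does not [1, Remark 2].

*Remark 2:* In this symmetric case, (12) below reads $\partial_\eta q=(u^2-\beta^2)/2$, with $\beta>0$ nondecreasing in $\eta$. Hence $q(u)$ is concave, and $k$ is jointly convex, in every variable $z$ such that $\mathrm dz=\beta^\gamma\,\mathrm d\eta$ with $0\le\gamma\le2$. Up to affine maps, $\gamma=2$ gives Idier's variable $\psi(b)$, $\gamma=0$ gives $1/b$, and $\gamma=1$ gives $t$. This recovers [1, Th. 2] in its original form.

## IV. REAL-VALUED AUXILIARY VARIABLES

### A. A Necessary and Sufficient Condition

The next result identifies what replaces (1) when convexity is required in the ordinary sense.

*Theorem 2:* Let $\phi$ be convex, not affine, and satisfy (2). Let $b_0=0$. The following statements are equivalent.

1) There are a convex subset $D$ of a real vector space and a map $\pi$ from $D$ onto $\mathcal T$ such that $k(x,\pi(z))$ is convex on $\mathbb R\times D$.

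2) No majorant touches $\phi$ on a set with three or more connected components.

3) $(\mathcal T,\delta)$ is isometric to an interval.

*Proof:* See Appendix II. □

*Corollary 1:* Under the hypotheses of Theorem 2, suppose that $\phi'$ is convex on $(-\infty,x_0)$ and concave on $(x_0,\infty)$ for some $x_0$, where $\phi$ may have a kink. Then $k$ is a convex function of the two real variables $(x,t)$.

*Proof:* If a majorant $\tau$ violated statement 2), then $f=\phi'-\partial_xk(\cdot,\tau)$ would have signs $-,+,-,+$ at points $y_1<y_2<y_3<y_4$ different from $x_0$. Convexity of $f$ on the left excludes $y_3<x_0$, and concavity on the right excludes $y_2>x_0$. If $y_2<x_0<y_3$, the same properties give $f(x_0^-)>0>f(x_0^+)$, which contradicts the convexity of $\phi$. □

This covers every subquadratic convex potential with a unimodal second derivative, symmetric or not.

### B. Examples

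TABLE I
TIGHT MAJORANTS FOR $b_0=0$, PARAMETRIZED BY LENGTH $t\ge0$ ($1<p<2$)

| | $\phi(x)$ | $k$ | Parameter |
|---|---|---|---|
| (a) | $\lvert x\rvert^p$ | $\frac p2y^{p-2}x^2+\frac{2-p}2y^p$ | $t=(2-p)y$ |
| (b) | $\sqrt{1+x^2}$ | $\dfrac{2+x^2+y^2}{2\sqrt{1+y^2}}$ | $t=y-\arctan y$ |
| (c) | $\max(x,0)^p$ | $\frac{p^2}4y^{p-2}(x+t)^2$ | $t=\frac{2-p}{p}y$ |
| (d) | $\max(\lvert x\rvert-1,0)$ | $\dfrac{x^2}{4+2t}+\dfrac t2$, or $\dfrac{(x\pm t)^2}{4-4t}$ with $t\le1$ | three branches |

Examples (c) and (d) violate (1). In (c), the variable $t$ is the only possible one, up to affine maps. Indeed, joint convexity in $(x,z)$ makes $q(u)=\eta u^2/2-tu$ concave in $z$ for every $u$. Dividing by $|u|$ and letting $u\to0^\pm$ shows that $t$ is affine in $z$. Here $1/b$ is proportional to $t^{2-p}$, while the height $h$, which plays the role of $\psi(b)$, vanishes identically.

In (d), the three branches meet at the parabola $x^2/4$, which touches $\phi$ at $-2$, $0$ and $2$. By Theorem 2, no parametrization by a convex set, in any dimension, makes this family jointly convex.

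## V. AUGMENTED CRITERIA AND INTERACTING VARIABLES

A criterion may be convex even when its potentials are not. Condition 2) below is a familiar way to arrange this [17], [18]. Together with Theorem 1, it settles the transfer question of [1] whenever convexity holds for all offsets.

*Theorem 3:* Let each $\phi_c:\mathbb R\to\mathbb R$ be continuous and not a polynomial of degree at most two. The following statements are equivalent.

1) $J$ is convex on $\mathbb R^N$ for every choice of offsets.

2) There are real numbers $\kappa_c$ such that each $\phi_c(x)+\kappa_cx^2$ is convex and $\boldsymbol M_0-\sum_c\kappa_c\boldsymbol v_c\boldsymbol v_c^{\rm t}\succeq0$.

3) The sets $\mathcal T_c$ carry real tree metrics such that, for every choice of offsets, $K$ is convex and $\min_{\boldsymbol\tau}K=J$.

*Proof:* See Appendix III. □

The metric also gives a way to couple auxiliary variables, as [1, Sec. V] does under (1).

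*Corollary 2:* Let all $\phi_c$ equal the same nonaffine convex $\phi$, and let $\boldsymbol M_0\succeq0$. For any set $\mathcal N$ of pairs of indices and any nondecreasing convex $\upsilon:\mathbb R_+\to\mathbb R$, the criterion

$$K(\boldsymbol x,\boldsymbol\tau)+\sum_{\{c,c'\}\in\mathcal N}\upsilon\bigl(\delta(\tau_c,\tau_{c'})\bigr)$$

is convex. It is strictly convex if $\phi$ is strictly convex and $\boldsymbol M_0+\sum_c\boldsymbol v_c\boldsymbol v_c^{\rm t}\succ0$.

*Proof:* The distance of a real tree is jointly convex in its two arguments [19, Prop. II.2.2], so every term is convex. Between two distinct points, either some pair $(\boldsymbol v_c^{\rm t}\boldsymbol x,\tau_c)$ changes, and Theorem 1 gives strictness, or $\boldsymbol x$ moves orthogonally to all $\boldsymbol v_c$, and $J_0$ does. □

## VI. CONCLUSION

Convexity of a nonaffine scalar potential is enough to make its tight HQ representation jointly convex, provided that the auxiliary variable ranges over a real tree. Conditions (1) describe one situation in which this tree is an interval, and Theorem 2 describes all of them under subquadratic growth.

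These results concern the structure of the criteria, and no new convergence theorem is claimed. The extension to general potentials of a vector argument is left open.

## APPENDIX I
## PROOF OF THEOREM 1

By (5), convexity of $k$ follows if $q_\tau(u)$ is concave along every arc, for each fixed $u$. We construct the arcs first.

### A. Contact Intervals

For $\eta\in E$, let $g_\eta(u)=g(u)-\eta u^2/2$. Its conjugate $\zeta(\eta,\cdot)$ is closed, proper and convex, and $g_\eta^{**}$ is the largest closed convex minorant of $g_\eta$.

Call a majorant *saturated* if $h=\zeta(\eta,a)$. Tight majorants are saturated. For saturated $\tau$, define the closed interval

$$I(\tau)=\partial_a\zeta(\eta,a)=\{u:g_\eta^{**}(u)=au-h\}, \tag{10}$$

which may be empty or unbounded. The second equality is [16, Th. 23.5].

*Lemma 2:* Let $\tau$ be saturated.

1) If $\tau'$ is a majorant of level $\eta'\ge\eta$, then $q_{\tau'}\le q_\tau$ on $I(\tau)$.

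2) Every finite endpoint of $I(\tau)$ is a contact slope of $\tau$.

3) Distinct saturated majorants of equal level have intervals with disjoint interiors.

*Proof:* The function $q_{\tau'}(u)-\eta u^2/2$ is a continuous convex minorant of $g_\eta$, hence of $g_\eta^{**}$. This gives 1). Statement 3) is the monotonicity of the subdifferential.

For 2), let $e$ be a finite right endpoint, the other case being symmetric. The function $f=g-q_\tau$ is nonnegative and lower semicontinuous. Its biconjugate vanishes at $e$ and is positive on $(e,\infty)$. Suppose that $f(e)>0$. Then $f\ge\varepsilon$ on $[e-r,e+r]$ for some $\varepsilon,r>0$. By convexity, there is $c>0$ such that $f(u)\ge f^{**}(u)\ge c(u-e)$ for $u\ge e+r$. For small $c'>0$, the affine function $c'(u-e+r)$ therefore lies below $f$ everywhere. This contradicts $f^{**}(e)=0$. □

### B. Ascending Paths

*Lemma 3:* Let $\tau=(\eta,a,h)$ be tight, and let $s\in E$ with $s>\eta$. There is exactly one saturated majorant $S_s\tau=(s,a_s,h_s)$ such that $(a-a_s)/(s-\eta)\in I(S_s\tau)$. It is tight, and there are $\alpha<\beta$ such that

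$$q_{S_s\tau}(u)-q_\tau(u)=\frac{s-\eta}2(u-\alpha)(u-\beta),\qquad I(\tau)\subset[\alpha,\beta]\subset I(S_s\tau). \tag{11}$$

Moreover, $S_{s'}S_s\tau=S_{s'}\tau$ for $s'>s$ in $E$.

*Proof:* The defining condition says that $a_s$ minimizes $\zeta(s,\cdot)+(\cdot-a)^2/(2(s-\eta))$. This gives existence and uniqueness. Equivalently, the vertex of the convex polynomial $q_{S_s\tau}-q_\tau$ belongs to $I(S_s\tau)$.

Since $\tau$ is tight, this polynomial is negative somewhere, so it has roots $\alpha<\beta$. Lemma 2.1 gives the first inclusion. On $(\alpha,\beta)$ we have $q_{S_s\tau}<q_\tau\le g$, so by Lemma 2.2 no endpoint of $I(S_s\tau)$ lies there. Since $I(S_s\tau)$ contains the vertex, the second inclusion follows.

Any majorant with $q\ge q_{S_s\tau}$ has level at least $s$. By Lemma 2.1, the two polynomials agree on $[\alpha,\beta]$, hence everywhere. Thus $S_s\tau$ is tight.

Finally, let $\tau'=S_s\tau$ and $\tau''=S_{s'}\tau'$. The vertex of $q_{\tau''}-q_\tau$ is a convex combination of those of $q_{\tau''}-q_{\tau'}$ and $q_{\tau'}-q_\tau$. Both belong to $I(\tau'')$, so uniqueness gives $\tau''=S_{s'}\tau$. □

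Set $S_\eta\tau=\tau$, and call $s\mapsto S_s\tau$ the *ascending path* of $\tau$. Write $q_s=q_{S_s\tau}$. For $\eta<s<\bar\eta$, (11) shows that $I(S_s\tau)=[\alpha_s,\beta_s]$ is compact, nondegenerate and nondecreasing with $s$.

Apply (11) between two such levels $s<s'$. The roots lie in $[\alpha_{s'},\alpha_s]$ and $[\beta_s,\beta_{s'}]$. Between $\eta$ and $s'$, they lie in $[\alpha_{s'},\beta_{s'}]$. Hence the coefficients of $q_s$ are locally Lipschitz on $[\eta,\bar\eta)$, and

$$\partial_sq_s(u)=\tfrac12(u-\alpha_s)(u-\beta_s) \tag{12}$$

for all but countably many $s$. Define length along the path by $\mathrm dt=\frac12(\beta_s-\alpha_s)\,\mathrm ds$. Then

$$\frac{\mathrm dq}{\mathrm dt}(u)=n_s(u):=\frac{(u-\alpha_s)(u-\beta_s)}{\beta_s-\alpha_s}.$$

The reason for this normalization is the pair of identities

$$\frac{\partial n}{\partial\alpha}=\frac{(u-\beta)^2}{(\beta-\alpha)^2},\qquad \frac{\partial n}{\partial\beta}=-\frac{(u-\alpha)^2}{(\beta-\alpha)^2}. \tag{13}$$

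Since $\alpha_s$ is nonincreasing and $\beta_s$ is nondecreasing, $n_s(u)$ is nonincreasing in $s$ for *every* $u$. Thus $q(u)$ is concave in $t$. Also, $n_s$ lies above its tangents at its two roots:

$$n_s(u)\ge\max(u-\beta_s,\ \alpha_s-u). \tag{14}$$

If $\eta<\bar\eta$ and $\bar\eta\in E$, the path is continuous at its upper end and has finite length. To see this, fix $s_1\in(\eta,\bar\eta)$ and let $I_1=[\alpha_{s_1},\beta_{s_1}]$. By Lemma 2.1, on $I_1$ the values $q_s$ are nonincreasing for $s\ge s_1$ and bounded below by $q_{\bar\eta}$. As $s\uparrow\bar\eta$, their coefficients therefore converge to those of a polynomial $\tilde q\le g$ of level $\bar\eta$, with $\tilde q\ge q_{\bar\eta}$ on $I_1$. Lemma 2.1 forces $\tilde q=q_{\bar\eta}$. At an interior point $u$ of $I_1$, we have $n_s(u)\le n_{s_1}(u)<0$ while $q_s(u)$ stays bounded. The length is thus finite.

### C. Construction of the Tree

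If $\bar\eta\in E$, let $\mathcal L$ be the set of saturated majorants of level $\bar\eta$. They are tight, because a majorant below one of them has the same level and so differs from it by a constant. The set $\mathcal L$ is parametrized by $a$ in the interval $\operatorname{dom}\zeta(\bar\eta,\cdot)$, and we give it the length $|\mathrm da|$. On each of its closed segments,

$$q(u)=\tfrac12\bar\eta u^2+au-\zeta(\bar\eta,a)$$

is continuous and concave in $a$. Every ascending path ends in $\mathcal L$.

If $\bar\eta\notin E$, any two ascending paths meet. Suppose otherwise, and fix a level $s_1<\bar\eta$ above both starting levels. For $s\ge s_1$, their intervals grow and have disjoint interiors, so we may assume $\beta^1_s\le\alpha^2_s$ throughout. Then $\beta_s^1$ stays in the compact subset $[\beta^1_{s_1},\alpha^2_{s_1}]$ of $(v_1,v_2)$, where $v_1=\alpha^1_{s_1}$ and $v_2=\beta^2_{s_1}$.

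By Lemma 2.2, $G=\max(g(v_1),g(v_2))$ is finite, and $q_s^1(\beta_s^1)=g(\beta_s^1)$ is bounded below. The concave functions $G-q_s^1$ are nonnegative on $[v_1,v_2]$ and bounded at points that stay away from the ends. They are therefore uniformly bounded on this interval, and so are their coefficients. A limit point as $s\uparrow\bar\eta$ gives $\bar\eta\in E$, a contradiction.

Two paths that meet have a first common point, by continuity, and coincide afterwards, by Lemma 3. Define the arc from $\tau$ to $\tau'$ as follows.

- If their paths meet, ascend from $\tau$ to the first common point and descend to $\tau'$.
- Otherwise, ascend to $\mathcal L$, move along $\mathcal L$, and descend to $\tau'$.

Let $\delta(\tau,\tau')$ be the length of this arc.

Given finitely many points, start from $\mathcal L$, or from one of their paths if $\bar\eta\notin E$. Attach each remaining path at its first meeting with the set already built. The result is a metric tree with finitely many edges, in which the arcs just defined are the unique injective paths. Consequently $\delta$ is a metric, and $(\mathcal T,\delta)$ is a real tree.

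### D. Convexity

The function $q(u)$ is continuous along an arc and concave on each of its at most three pieces. It remains to compare slopes at the junctions.

Suppose two nontrivial ascending pieces first meet at level $s^*$. Just below $s^*$ we may assume $\beta^1_s\le\alpha^2_s$, by Lemma 2.3. Then (14) gives

$$n_s^1(u)+n_s^2(u)\ge\alpha_s^2-\beta_s^1\ge0.$$

Letting $s\uparrow s^*$, the incoming slope $\lim n^1_s(u)$ is at least the outgoing slope $-\lim n^2_s(u)$.

Suppose instead that an ascending piece reaches $\mathcal L$ at $\tau^*$. Both $\alpha_s$ and $\beta_s$ belong to $I(\tau^*)=\partial_a\zeta(\bar\eta,a^*)$. The outgoing slope along $\mathcal L$ is thus at most $u-\beta_s$ if $a$ increases, and at most $\alpha_s-u$ if $a$ decreases. By (14), it is at most the incoming slope. A junction leaving $\mathcal L$ is the same case with the arc reversed.

Hence $q(u)$ is concave along every arc, and $k$ is convex by (5).

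Now let $\phi$ be strictly convex. A contact slope $u$ determines the unique $x$ with $u\in\partial\phi(x)$, and hence determines the tight majorant, by Lemma 1. So $\alpha_s$ and $\beta_s$ are strictly monotone, and (13) makes $n_s(u)$ strictly decreasing. Likewise, $\zeta(\bar\eta,\cdot)$ is affine on no interval, since its slope there would be a common contact slope, by Lemma 2.2. Thus $q(u)$ is strictly concave along every arc.

The supremum in (5) is attained whenever it is finite, so the convexity inequality is strict if $\tau_0\ne\tau_1$. If $\tau_0=\tau_1$ and $x_0\ne x_1$, finiteness forces $\eta>0$, and strictness is clear. This proves 2).

### E. Metric Estimates

Let $\Delta(Au^2+Bu+C)=B^2-4AC$, and let $\Delta(\cdot,\cdot)$ be the associated symmetric bilinear form. Along an arc, each $q(u)$ is continuous and concave, so the coefficients are absolutely continuous. Almost everywhere, $\dot q$ is either $\pm n_s$ or $\pm(u-v)$ for some $v$. In both cases $\Delta(\dot q)=1$, which is (8).

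By concavity, the polynomial $\dot q_t-\dot q_{t'}$ has constant sign, so its discriminant is nonpositive. This means $\Delta(\dot q_t,\dot q_{t'})\ge1$. Integrating in $t$ and $t'$ gives

$$\delta(\tau,\tau')^2\le\Delta(q_\tau-q_{\tau'}). \tag{15}$$

Take $u_0\in\partial\phi(x)$ and write

$$q_\tau-q_{\hat\tau_x}=\tfrac12(\eta-\hat\eta_x)(u-u_0)^2+B(u-u_0)-C,$$

where $C=g(u_0)-q_\tau(u_0)\ge0$. By (5) and (7), $k(x,\tau)-\phi(x)=B^2/(2\eta)+C$. By (15),

$$\delta(\tau,\hat\tau_x)^2\le B^2+2(\eta-\hat\eta_x)C\le2\eta\bigl(k(x,\tau)-\phi(x)\bigr).$$

This is the first inequality in (9).

If $\hat\eta_y>0$, convexity of $\phi$ gives $k(x,\hat\tau_y)-\phi(x)\le(x-y)^2/(2\hat\eta_y)$, and the second inequality follows from the first. The case $\hat\eta_x>0$ is symmetric. If both levels vanish, it follows directly from (15). □

## APPENDIX II
## PROOF OF THEOREM 2

By (2), $E=[0,\infty)$. For a majorant of positive level, $u\mapsto a+\eta u$ maps the contact slopes bijectively onto the touching points. We may therefore count components of either set. The implication 3)⇒1) follows from Theorem 1.

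*2)⇒3).* It suffices to show that each level contains at most one tight majorant, since any two points then lie on one ascending path.

Suppose a level contains two, and let their paths first meet at $\tau^*$, of level $s^*>0$. Fix $s_1$ strictly between the two levels. We may assume $\beta_s^1\le\alpha_s^2$ for $s_1\le s<s^*$. The limit $e=\lim_{s\uparrow s^*}\beta_s^1$ satisfies $\beta_s^1\le e\le\alpha_s^2$. By Lemma 2.2 and lower semicontinuity of $g$, it is a contact slope of $\tau^*$.

Integrating (12) gives $q^1_{s_1}\le q_{\tau^*}$ on $[e,\infty)$ and $q^2_{s_1}\le q_{\tau^*}$ on $(-\infty,e]$. By (11), each $q^i_{s_1}$ exceeds $q_{\tau^*}$ somewhere inside the compact interval $I(\tau^*)$. Thus $g>q_{\tau^*}$ at points of this interval on both sides of $e$. Its two endpoints and $e$ lie in three different components of the contact set, contrary to 2).

*1)⇒2).* Suppose that a majorant $\tau$ has contact slopes $\alpha<e<\beta$ in different components. It is then tight. Put

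$$G_1=(\alpha,e),\qquad G_2=(e,\beta),\qquad G_3=\mathbb R\setminus[\alpha,\beta].$$

Each $G_i$ contains a point $v_i$ with $g(v_i)>q_\tau(v_i)$. For $G_3$, this holds because majorants of higher level exist. Since $g=\sup_{\mathcal T}q$ and $\pi$ is onto, there are $z_i\in D$ with $q_{\pi(z_i)}(v_i)>q_\tau(v_i)$.

Let $\Omega$ be the relative interior of the convex hull of $z_1,z_2,z_3$. For each $u$, the function

$$z\mapsto q_{\pi(z)}(u)=-\inf_x\bigl(k(x,\pi(z))-xu\bigr)$$

is finite and concave on $D$, hence continuous on $\Omega$. Let $\Omega_i$ be the set of $z\in\Omega$ for which $q_{\pi(z)}>q_\tau$ somewhere in $G_i$. These sets are open in $\Omega$, and concavity near $z_i$ shows that they are nonempty.

They are also disjoint. Indeed, the polynomial $q_{\pi(z)}-q_\tau$ is nonpositive at $\alpha,e,\beta$. If it is positive somewhere in $G_1$ or $G_2$, it is concave and positive only within that interval.

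By tightness, the complement of $\Omega_1\cup\Omega_2\cup\Omega_3$ in $\Omega$ is $F=\{z\in\Omega:\pi(z)=\tau\}$. Consider a line through two points of $F$. Concavity gives $q_{\pi(z)}\ge q_\tau$ between them and $q_{\pi(z)}\le q_\tau$ beyond them. Tightness gives equality in both cases.

Hence $F$ is empty or is the intersection of $\Omega$ with an affine subspace. Then $\Omega\setminus F$ has at most two connected components, so it cannot be the union of three disjoint nonempty open sets. □

## APPENDIX III
## PROOF OF THEOREM 3

*2)⇒3).* Adding $\kappa_cx^2$ maps $\mathcal T_c$ bijectively onto the tight majorants of the nonaffine convex function $\phi_c+\kappa_cx^2$, with $b_0$ replaced by $b_0+\kappa_c$. Theorem 1 provides a tree metric for which $k(x,\tau)+\kappa_cx^2$ is convex. The criterion $K$ is a sum of such terms and of the convex quadratic $J_0-\sum_c\kappa_c(\boldsymbol v_c^{\rm t}\boldsymbol x-w_c)^2$. Lemma 1 gives $\min_{\boldsymbol\tau}K=J$.

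*3)⇒1).* Apply the convexity inequality for $K$ to $\boldsymbol x_0,\boldsymbol x_1$ and their minimizing auxiliary variables, and use $J\le K$.

*1)⇒2).* Let $\kappa_c\in(-\infty,\infty]$ be the infimum of the numbers $\kappa$ for which $\phi_c+\kappa x^2$ is convex. It is attained when finite. Choose real numbers $\kappa'_c<\kappa_c$.

For every sufficiently small step, the nonconvex function $\phi_c+\kappa_c'x^2$ has a negative second difference somewhere. Otherwise its piecewise linear interpolants on a sequence of ever finer grids would be convex, and by continuity they would converge to it.

Fix $\boldsymbol\xi\in\mathbb R^N$ and a small $\varepsilon>0$. We can thus choose each $w_c$ so that the second difference of $\phi_c$ at $-w_c$, with step $\varepsilon\boldsymbol v_c^{\rm t}\boldsymbol\xi$, is at most $-2\kappa_c'\varepsilon^2(\boldsymbol v_c^{\rm t}\boldsymbol\xi)^2$. For these offsets,

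$$0\le J(\varepsilon\boldsymbol\xi)+J(-\varepsilon\boldsymbol\xi)-2J(\boldsymbol 0)\le2\varepsilon^2\Bigl(\boldsymbol\xi^{\rm t}\boldsymbol M_0\boldsymbol\xi-\sum_c\kappa_c'(\boldsymbol v_c^{\rm t}\boldsymbol\xi)^2\Bigr).$$

Taking $\boldsymbol\xi=\boldsymbol v_c$ and varying only $\kappa'_c$ shows that $\kappa_c<\infty$. Letting $\kappa_c'\uparrow\kappa_c$ for all $c$ gives 2). □

## REFERENCES

[1] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, pp. 1001–1009, 2001.

[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

[3] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Processing*, vol. 4, pp. 932–946, 1995.

[4] M. Nikolova and M. K. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, pp. 937–966, 2005.

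[5] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Processing*, vol. 15, pp. 1130–1142, 2006.

[6] M. C. Robini and Y. Zhu, "Generic half-quadratic optimization for image reconstruction," *SIAM J. Imaging Sci.*, vol. 8, pp. 1752–1797, 2015.

[7] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," *Found. Trends Mach. Learn.*, vol. 4, pp. 1–106, 2012.

[8] C. A. Micchelli, J. M. Morales, and M. Pontil, "Regularizers for structured sparsity," *Adv. Comput. Math.*, vol. 38, pp. 455–489, 2013.

[9] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, pp. 2471–2484, 2009.

[10] H. Erdoğan and J. A. Fessler, "Monotonic algorithms for transmission tomography," *IEEE Trans. Med. Imag.*, vol. 18, pp. 801–814, 1999.

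[11] C. Kümmerle, T. Masak, and D. Stöger, "Tight majorizations and convergence rates of nuclear norm minimization IRLS," arXiv:2608.23765, 2026.

[12] G. Mess, "Lorentz spacetimes of constant curvature," *Geom. Dedicata*, vol. 126, pp. 3–45, 2007.

[13] R. Benedetti and E. Guadagnini, "Cosmological time in (2+1)-gravity," *Nucl. Phys. B*, vol. 613, pp. 330–352, 2001.

[14] C. M. Dafermos, "Generalized characteristics and the structure of solutions of hyperbolic conservation laws," *Indiana Univ. Math. J.*, vol. 26, pp. 1097–1119, 1977.

[15] P. Cannarsa and W. Cheng, "Generalized characteristics and Lax–Oleinik operators: Global theory," *Calc. Var. Partial Differential Equations*, vol. 56, art. 125, 2017.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[17] A. Blake and A. Zisserman, *Visual Reconstruction*. Cambridge, MA: MIT Press, 1987.

[18] M. Nikolova, "Estimation of binary images by minimizing convex criteria," in *Proc. IEEE Int. Conf. Image Processing*, vol. 2, 1998, pp. 108–112.

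[19] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Berlin, Germany: Springer, 1999.
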